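# How Many Batches Does an Instance Need? Tight Sample–Batch Tradeoffs for Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many batches are needed to find the best of $n$ arms with at most $\Gamma H_I$ samples, where $H_I$ is the instance sample complexity. Jin, Zhang and Zhou (2025) achieve an instance-sensitive number $R_I$ of batches with an overhead $\Gamma$ that is a product of two logarithmic factors. We keep $O(R_I)$ batches while reducing one factor to an arbitrarily small power of itself, which is best possible, and replacing the $\log n$ in the other by any iterated logarithm. More generally, we define a quantity $B_I(\Gamma)$ and prove that every algorithm with overhead $\Gamma$ needs $\Omega(B_I(\Gamma))$ batches on every instance. Once $\Gamma\ge(\log(1/\delta)+\log\log(1/\Delta))^{1+\Omega(1)}$, where $\delta$ is the error probability and $\Delta$ is a lower bound on the gaps, our algorithm matches this up to a factor $O(\log^* n)$. The factor is constant if $\Gamma$ also exceeds a fixed iterated logarithm of $n$, and it is otherwise necessary in the worst case.

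## 1 Introduction

When feedback is slow, as in clinical trials or crowdsourcing, a learner pays for each sample and also for each time it waits for results. Larger batches reduce the waiting but spend samples on options that could have been dropped earlier. This paper determines the tradeoff between the two costs for the following problem.

**Best Arm Identification in Multi-Armed Bandits.** An instance $I$ consists of $n\ge2$ arms, and each pull of arm $i$ returns an independent sample of $\mathcal N(\mu_i,1)$. The learner must name the unique arm of largest mean with probability at least $1-\delta$. In the analysis we order the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_n$, and write $\Delta_i=\mu_1-\mu_i$.

**Batched Learning.** A batch is a nonempty finite list of pulls whose rewards are revealed together. We allow adaptive grids, so the size and contents of a batch may depend on all earlier batches.

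**Sample and Batch Complexity.** These are the total numbers of pulls and of batches. For $i\ge2$ let
$$h_i=\max\{1,\Delta_i^{-2}\},\qquad H_I=\sum_{i=2}^n h_i,\qquad D=h_2 .$$
When all gaps are at most 1, $H_I$ is the usual sum of inverse squared gaps. An algorithm that uses $\Gamma H_I$ samples has *overhead* $\Gamma$.

Successive elimination (Even-Dar et al., 2002) has logarithmic overhead and takes $O(\log(1/\Delta_2))$ batches. Jin, Zhang and Zhou (2025) improve the batch count as follows. Starting from $\bar L_0=1$ and $U_0=\emptyset$, let
$$\bar L_r=4\bar L_{r-1}+\frac{\sum_{j\in U_{r-1}}\Delta_j^{-2}}{n-|U_{r-1}|},\qquad U_r=\{j:\Delta_j^2\ge450/\bar L_r\},$$
and let $R_I$ be the first $r$ with $|U_r|=n-1$. Their algorithm IS-SE uses at most $R_I=O(\log(2/\Delta_2))$ batches and
$$O\Big(\log\min\{n,\Delta_2^{-1}\}\cdot\big(\log(n/\delta)+\log\log\Delta_2^{-1}\big)\cdot H_I\Big)\tag{1}$$
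samples. This is a logarithmic factor more than successive elimination, and $R_I$ comes without a lower bound. We therefore ask:

> *For a given instance and a given overhead, what is the smallest possible number of batches?*

### 1.1 Our contributions

First, we identify the quantity that governs the tradeoff. For $x\ge0$ let
$$m(x)=|\{i\ge2:h_i>x\}|,\qquad H(x)=\sum_{i\ge2}\min\{h_i,x\}=\int_0^x m(y)\,dy .$$
After about $x$ pulls per surviving arm, $m(x)$ rivals of the best arm remain, and the learner only knows that the complexity is at least about $H(x)$.

**Definition 1 (Affordable schedules).** A *schedule* of length $\ell$ is a sequence $\frac12=x_0<x_1<\dots<x_\ell$ with $x_{\ell-1}<D\le x_\ell$. The step $x_q\to x_{q+1}$ has *cost* $m(x_q)x_{q+1}$. For $\gamma\ge8$, the schedule is *$\gamma$-affordable* if
$$\sum_{q=0}^{r}m(x_q)\,x_{q+1}\le\gamma H(x_r)\qquad\text{for all }0\le r<\ell .$$
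Let $B_I(\gamma)$ be the least length of a $\gamma$-affordable schedule.

Second, we give an algorithm, *Amortized Successive Elimination* (ASE), that competes with the shortest affordable schedule without knowing the instance (Theorem 1). For any constants $c\in(0,1]$ and $k\ge1$, it yields $O(R_I)$ batches with
$$O\Big(\min\{R_I,\log n\}^{c}\cdot\big(\log(R_I/\delta)+\log^{(k)}n\big)\cdot H_I\Big)\tag{2}$$
samples. This improves both factors of (1). For constant $\delta$ and $\Delta_2=n^{-\Theta(1)}$, the overhead falls from $\log^2n$ to $\log^{c}n$ for any $c>0$. The exponent cannot be made $o(1)$.

Third, we prove two lower bounds. Overhead $\Gamma$ forces $\Omega(B_I(\Gamma))$ batches on *every* instance (Theorem 2). When all suboptimal arms are equal, it forces a further factor of about $\log^*n-\log^*\Gamma$ (Theorem 3), which is the factor that ASE loses. Corollary 2 combines these bounds.

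**Examples.** The following claims are verified in Appendix A.

- **Ex. 1.** If $R_I=O(1)$, then $B_I(8)=O(1)$. This covers the first two examples of Jin et al. (2025).
- **Ex. 2 (flat).** All gaps equal $\Delta\le1$. Then $R_I=\Theta(\log(2/\Delta))$ and $B_I(\gamma)=\Theta(1+\log_\gamma(1/\Delta))$.
- **Ex. 3 (ladder).** $\Delta_i^2=(i-1)/(n-1)$. Then $R_I=O(\log n/\log\log n)$ and $B_I(\gamma)=\Theta(1+\log_\gamma n)$.

**Notations and Conventions.** Logarithms without a base are binary, and $\log^{(k)}$ is the $k$-fold iterate of $x\mapsto\max\{1,\log x\}$. Put $\mathrm{tow}_0(b)=b$ and $\mathrm{tow}_{j+1}(b)=2^{\mathrm{tow}_j(b)}$, and define
$$\lambda(n,b)=\min\{k\ge1:\mathrm{tow}_k(b)\ge n\}=\Theta(\max\{1,\log^*n-\log^*b\}).$$
In particular $\lambda(n,\log^{(k)}n)\le k$. Statements that mention $R_I$ assume that all gaps are at most 1.

## 2 Related work

For fully sequential algorithms, overhead $\Omega(\log(1/\delta))$ is necessary (Mannor and Tsitsiklis, 2004), and adapting to an unknown gap costs a $\log\log(1/\Delta_2)$ factor even with two arms (Farrell, 1964; Jamieson et al., 2014). The instance-wise sample complexity was recently characterized by Aronow et al. (2026) and Yao et al. (2026). Those results concern samples rather than batches.

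In the batched model, Hillel et al. (2013) trade samples for batches using geometric grids. For a known gap, Agarwal et al. (2017) show that about $\log^*n$ batches are necessary and sufficient for worst-case optimal sample complexity. For unknown gaps, Jin et al. (2019) use $O(\sum_i\Delta_i^{-2}\log(\delta^{-1}\log\Delta_i^{-1}))$ samples and $O(\log^*n\cdot\log(1/\Delta_2))$ batches. Jin et al. (2024) need only constantly many batches as $\delta\to0$. The closest work is Jin et al. (2025), from which we take the idea of spending the complexity of eliminated arms on the survivors.

For lower bounds, Tao et al. (2019) compare an instance with easier ones and obtain $\Omega(\log(1/\Delta_2)/\log\log(1/\Delta_2))$ batches in the worst case. Tuynman and Degenne (2025) extend this approach to individual instances. Their bound is logarithmic in the instance complexity, divided by the sum of a doubly logarithmic term and $\log(\Gamma n\Delta_n^2/\Delta_2^2)$. Theorem 2 has neither the doubly logarithmic loss nor the loss in $n\Delta_n^2/\Delta_2^2$, and it depends on the whole gap profile. Its proof combines comparison with an easier instance and a two-arm swap in the style of Simchowitz et al. (2017). Theorem 3 shows that the obstacles found by Agarwal et al. and by Tao et al. multiply.

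## 3 Instance-Dependent Batched Algorithm for Multi-Armed Bandits

This section describes ASE and states its guarantees.

### 3.1 The Algorithm

ASE runs in *phases*. Each phase chooses a level $L$ and calls a subroutine, Prune, which removes most arms with $h_i\le L$.

Prune is assembled from known ideas. It finds a nearly best pivot by aggressive elimination (Agarwal et al., 2017; Jin et al., 2019) and then compares the arms with the pivot (Karnin et al., 2013; Chen and Li, 2015). Every empirical mean below uses only the current batch.

> **Algorithm 1: Prune$(S,L,a)$**, for $|S|\ge2$, $L\ge1$, $a\ge6$.
>
> 1. Let $N=|S|$, $\epsilon=1/(8\sqrt L)$, $a_j=\mathrm{tow}_{j-1}(a)$ and $t_j=\lceil8\cdot4^ja_j/\epsilon^2\rceil$. Let $k\ge1$ be least with $a_{k+1}^2\ge N$. Set $A_1=F_1=S$.
> 2. For $j=1,\dots,k$: pull each arm of $A_j$ $t_j$ times, and let $A_{j+1}$ be the $\lceil N/a_{j+1}^2\rceil$ arms with the largest empirical means.
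> 3. Pull the single arm of $A_{k+1}$ $t_1$ times, and let $\theta$ be its empirical mean.
> 4. For $j=1,\dots,k$: pull each arm of $F_j$ $t_j$ times, and let $F_{j+1}$ be the arms with empirical mean at least $\theta-3\epsilon$. If $j=k$ or $|F_{j+1}|>2N/a_{j+1}^2$, return $F_{j+1}$.

**Our approach.** IS-SE spends the entire complexity of the eliminated arms again in every batch, which causes the first factor of (1). ASE spends it only once. It keeps an estimate $W_r$ of the complexity seen so far, computed from the numbers of survivors alone. Phases with the same value of $e=\lfloor\log_\gamma W_r\rfloor$ form an *epoch*, and they share one extra budget of $O(\gamma^e)$ in slowly decreasing portions.

> **Algorithm 2: ASE$(\gamma,b)$**
>
> 1. Set $S_1=[n]$, $L_1=\frac12$ and $r=1$.
> 2. While $|S_r|>1$:
>    - Let $m_r=|S_r|-1$, $W_r=\sum_{q\le r}m_qL_q$, $e_r=\lfloor\log_\gamma W_r\rfloor$ and $s_r=|\{q\le r:e_q=e_r\}|$.
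>    - Let $g_r=\dfrac{\gamma^{e_r}}{s_r\log^3(2r)}$ and $L_{r+1}=\gamma L_r+\dfrac{g_r}{m_r}$.
>    - Let $S_{r+1}=\mathrm{Prune}(S_r,L_{r+1},b+2\log r)$, and increase $r$ by one.
> 3. Return the arm in $S_r$.

### 3.2 The Analysis

**Theorem 1.** Let $\delta\in(0,1)$, $\gamma\ge8$ and $b\ge\log(64/\delta)$, and write $B=B_I(\gamma)$. With probability at least $1-\delta$, ASE$(\gamma,b)$ has the following properties.

1. *(Correctness)* Its output is the best arm.
2. *(Batch complexity)* It uses at most $3\lambda(n,b)M$ batches, where the number $M$ of phases satisfies
$$M\le\lceil\log_\gamma 2D\rceil\qquad\text{and}\qquad M=O\big(B\,(1+\log_\gamma\log2B)\big).$$
3. *(Sample complexity)* The number of samples is
$$O\Big(\gamma\sum_{i\ge2}h_i\big(b+\log\min\{M,\log2h_i\}\big)\Big).$$

*Proof Sketch.* Prune keeps $m_r$ between $m(64L_r)/2$ and $2m(L_r)$, so $W_r$ approximates $H(L_r)$ within a power of $\gamma$. The portions $g_r$ sum to $O(H_I)$, which gives the sample bound. For the batch bound, suppose an epoch has $s$ phases and overlaps $u$ steps of the best schedule. These steps cost at most $\gamma^{e+O(1)}/u$ on average, while each phase receives nearly $\gamma^e/s$. ASE makes up the difference in a logarithmic number of phases per step. Thus $s/u$ is bounded by roughly its own logarithm. Appendix B has the details. ∎

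**Corollary 1.** Fix $c\in(0,1]$ and an integer $k\ge1$. There is an algorithm that knows only $n$ and $\delta$ and, with probability at least $1-\delta$, finds the best arm using $O(R_I)$ batches and the number of samples in (2). The hidden constants depend only on $c$ and $k$.

**Remark 1.** With $\gamma=8$ and $b=\log(64/\delta)$, ASE attains the sample complexity of Jin et al. (2019). The factor $\log(1/\Delta_2)$ in their batch complexity becomes the instance-sensitive $M$, which is never of larger order. On Ex. 1, ASE uses the optimal $O(H_I\log(2/\delta))$ samples and $O(\log^*n)$ batches.

## 4 Instance-Dependent Lower Bounds on Batch Complexity

For $\Delta\in(0,1]$, let $\mathcal I_\Delta$ be the set of $n$-armed instances with $\Delta_2\ge\Delta$.

**Definition 2.** For $\Gamma\ge8$, an algorithm is *$(\Gamma,\Delta)$-efficient* if on every $J\in\mathcal I_\Delta$, with probability at least $0.99$, it returns the best arm after at most $\Gamma H_J$ pulls.

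By Markov's inequality, an algorithm with error probability at most $1/200$ and expected overhead at most $\Gamma/200$ on $\mathcal I_\Delta$ is efficient. So the bounds below also cover guarantees in expectation.

**Theorem 2.** Run any $(\Gamma,\Delta)$-efficient algorithm on any $I\in\mathcal I_\Delta$, with the arms labeled uniformly at random. With probability at least $1/7$ it uses $\Omega(B_I(\Gamma))$ batches.

*Proof Sketch.* We extract a schedule from the algorithm. While the best arm has far fewer than $x$ pulls, its mean might be larger by $x^{-1/2}$, so the algorithm can spend only $O(\Gamma H(x))$ samples. The best arm also cannot yet be told apart from $m(x)$ rivals. If its pull count usually jumps over a range $(x,y]$, those rivals must therefore receive about $m(x)y$ pulls. Hence the ranges that are usually skipped form affordable steps. Every other range contains the end of a batch with constant probability. See Appendix D. ∎

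**Theorem 3.** Run any $(\Gamma,\Delta)$-efficient algorithm on the flat instance with gap $\Delta$, labeled uniformly at random. With probability at least $1/7$ it uses $\Omega\big(\lambda(n,\Gamma)\,(1+\log_\Gamma(1/\Delta))\big)$ batches.

*Proof Sketch.* Before spending $4\Gamma n/\epsilon^2$ samples, the algorithm must rule out that some arm stands out by $\epsilon$. We show that this takes $\Omega(\lambda(n,\Gamma))$ batches, even after a fully adaptive start of $n/\epsilon^2$ samples times a small constant. Values of $\epsilon$ that differ by a large multiple of $\sqrt\Gamma$ charge disjoint sets of batches. See Appendix E. ∎

**Corollary 2.** Let $\delta\le0.01$ and $\kappa=\log(64/\delta)+\log\log(4/\Delta)$. Let $\Gamma\ge C_0\kappa$ for a suitable absolute constant $C_0$, and put $\xi=\log\Gamma/\log(\Gamma/\kappa)$. One choice of parameters makes ASE, on every $I\in\mathcal I_\Delta$ and with probability at least $1-\delta$, return the best arm using at most $\Gamma H_I$ samples and
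$$O\big(\xi^2\,\lambda(n,\Gamma)\,B_I(\Gamma)\big)$$
batches. In particular, if $\Gamma\ge\kappa^{1+c}$ for a constant $c>0$, then:

1. *(Worst case)* The optimal batch complexity over $\mathcal I_\Delta$ at overhead $\Gamma$ is $\Theta\big(\lambda(n,\Gamma)(1+\log_\Gamma(1/\Delta))\big)$.
2. *(Every instance)* If also $\Gamma\ge\log^{(k)}n$ for a constant $k$, the optimal batch complexity on each randomly labeled $I\in\mathcal I_\Delta$ is $\Theta(B_I(\Gamma))$. ASE attains it on all these instances at once.

**Remark 2.** The exponent $c$ in (2) cannot be replaced by $o(1)$. On Ex. 3, Theorem 2 requires $\Omega(\log n/\log\Gamma)$ batches, while $R_I=O(\log n/\log\log n)$. So $O(R_I)$ batches force $\Gamma=(\log n)^{\Omega(1)}$. For constant $\delta$ and $k\ge2$, the other factor of (2) is only $O(\log\log n)$ on $\mathcal I_{1/\sqrt{n-1}}$.

**Remark 3.** Theorem 2 and Lemma 2(c) give a lower bound of $\Omega(R_I/\log\Gamma)$ on every instance. At polylogarithmic overhead, $R_I$ itself can therefore be improved by at most a doubly logarithmic factor.

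## 5 Conclusion and Future Work

We have shown that the shortest affordable schedule determines the batch complexity of an instance, and that $O(R_I)$ batches need far fewer samples than previously known. Two gaps remain. When $\Gamma=\kappa^{1+o(1)}$, our bounds differ by an additional factor $\xi^2=O(\log^2\kappa)$. When $\Gamma$ is below every iterated logarithm of $n$, we know that the factor $\lambda(n,\Gamma)$ is needed on flat instances, but not exactly which other instances need it. We have also not treated linear bandits, where an analogue of Theorem 2 would be of interest.

## A Properties of Affordable Schedules

Since $m$ is nonincreasing, $m(z)z\le2\int_{z/2}^z m$. So for positive numbers with $z_{q+1}\ge2z_q$,
$$\sum_{q\le r}m(z_q)z_q\le2H(z_r).\tag{3}$$

**Lemma 1.** For $8\le\gamma\le\Gamma$:

- (a) $\log_{1+\gamma}\frac{2H_I}{n-1}\le B_I(\gamma)\le\lceil2\log_\gamma2D\rceil$.
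- (b) $B_I(\Gamma)\le B_I(\gamma)\le5\log_\gamma\Gamma\cdot B_I(\Gamma)$.

*Proof.* Let $g=\sqrt\gamma$, so that $g\ge2$ and $2g+1\le\gamma$. Call the numbers $g^j/2$, $j\ge0$, *grid points*.

(a) By (3), the schedule of consecutive grid points is $\gamma$-affordable, which gives the upper bound. Any $\gamma$-affordable schedule satisfies
$$H(x_{r+1})\le H(x_r)+m(x_r)x_{r+1}\le(1+\gamma)H(x_r).$$
The lower bound follows because $H(x_0)=(n-1)/2$ and $H(x_\ell)=H_I$.

(b) The first inequality is immediate. For the second, take a $\Gamma$-affordable schedule $(x_q)$ of length $\ell$, and let $p=\lceil\log_g\Gamma\rceil$. Let $y_q$ be the least grid point that is at least $x_q$. Form a new schedule from $y_0=\frac12$ and all grid points in the blocks $[y_qg^{-p-1},y_q]$, $1\le q\le\ell$, stopping at the first point that is at least $D$. Its length is at most $(p+2)\ell\le5\ell\log_\gamma\Gamma$.

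Fix a point $w<D$ of the new schedule and consider the steps $z\to z'$ with $z\le w$. By (3), those with $z'=gz$ cost at most $2gH(w)$ in total.

For any other step, let $q\ge1$ be least with $y_q\ge z'$. Then $z'$ is the bottom of block $q$, so $z'\le x_q/\Gamma$. Also $z\ge y_{q-1}\ge x_{q-1}$. The step therefore costs at most $m(x_{q-1})x_q/\Gamma$. Different such steps have different $q$, and all have $x_{q-1}\le w$, so together they cost at most $H(w)$. The total is at most $(2g+1)H(w)\le\gamma H(w)$. ∎

**Lemma 2.** If all gaps are at most 1, then:

- (a) $R_I\ge5$ and $B_I(4R_I)\le R_I$.
- (b) $D\le5^{R_I}n$.
- (c) $R_I=O(B_I(\gamma)\log\gamma)$ for all $\gamma\ge8$.

*Proof.* Put $z_r=\bar L_r/450$. Then $U_r=\{i\ge2:h_i\le z_r\}$, $R_I$ is the first $r$ with $z_r\ge D$, and
$$z_{r+1}=4z_r+\frac{H(z_r)-m(z_r)z_r}{450\,(m(z_r)+1)} .$$
For $r<R_I$ we have $m(z_r)\ge1$, and hence
$$\max\Big\{4z_r,\ \frac{H(z_r)}{900\,m(z_r)}\Big\}\le z_{r+1}\le\frac{4H(z_r)}{m(z_r)} .\tag{4}$$

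(a) While $z_r<1$ we have $z_{r+1}=4z_r$, so $R_I\ge5$. Replace the points $z_r\le\frac12$ by the single point $\frac12$. The first step of the resulting schedule ends at a point at most 2, so it costs at most $4H(\frac12)$. By (4), each later step from $z_r$ costs at most $4H(z_r)$. There are at most $R_I$ steps, so the schedule is $4R_I$-affordable.

(b) By (4), $H(z_{r+1})\le5H(z_r)$. Hence $D\le H_I\le5^{R_I}H(z_0)\le5^{R_I}n$.

(c) A $\gamma$-affordable schedule has $x_{q+1}\le\gamma H(x_q)/m(x_q)$, and $H/m$ is nondecreasing on $(0,D)$. If $x_q\le z_r<D$, then (4) gives $z_{r+1}\ge x_{q+1}/(900\gamma)$. After $O(\log\gamma)$ more steps, the sequence $z$ has reached $x_{q+1}$ or $D$. Induct on $q$. ∎

**Verification of the examples.** Ex. 1 follows from Lemmas 2(a) and 1(b). In Ex. 2 we have $z_{r+1}=4z_r$ for all $r<R_I$ and $H_I=(n-1)D$, so Lemma 1(a) applies.

For Ex. 3 put $N=n-1=D$. Then $N/(2x)\le m(x)\le N/x$ for $\frac12\le x<N$. For $1\le x<N$ this gives $H(x)\ge\frac N2\ln x$, so (4) yields $z_{r+1}\ge z_r\ln(z_r)/1800$. After $O(\sqrt{\log n})$ steps we have $\ln z_r\ge\sqrt{\ln n}$, and each further step multiplies $z_r$ by $\Omega(\sqrt{\log n})$. Thus $R_I=O(\log n/\log\log n)$.

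Each step of a schedule costs at least $\frac N2x_{q+1}/x_q$, and $H_I\le N(1+\ln N)\le\frac32N\ln2N$. By the AM–GM inequality, a $\gamma$-affordable schedule of length $\ell$ has $\ell(2N)^{1/\ell}\le3\gamma\ln2N$. With $t=\ln(2N)/\ell$, this gives $e^{t/2}\le e^t/t\le3\gamma$. So $\ell=\Omega(\log_\gamma n)$, and Lemma 1(a) gives the matching upper bound.

## B Proof of Theorem 1

We begin with the guarantee of Prune. Part (ii) lets us estimate $H$ from the numbers of survivors without a union bound over arms.

**Lemma 3.** Prune$(S,L,a)$ always uses at most $3\lambda(n,a)$ batches and $O(|S|La)$ samples. If $1\in S$, then with probability at least $1-2^{-a}$ its output $S'$ satisfies:

- (i) $|S'|\le2m(L)+1$.
- (ii) For every $1\le t\le m(64L)+1$, fewer than $2^{-a}t$ of the arms $1,\dots,t$ lie in $S\setminus S'$. In particular $1\in S'$.

*Proof.* There are at most $2k+1$ batches, and $k\le\lambda(n,a)$. Line 3 and the first stages of Lines 2 and 4 use $O(NLa)$ samples. For $2\le j\le k$ we have $a_j^2<N$, so $A_j$ and $F_j$ have size at most $2N/a_j^2$ whenever they are sampled. Stage $j$ thus uses $O(NL4^j/a_j)$ samples. Since $a_{j+1}\ge8a_j$, these terms sum to $O(NL)$.

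For each stage of Lines 2 and 4 and each arm in $[n]$, draw the error of its empirical mean in advance. These errors are independent, with law $\mathcal N(0,1/t_j)$ in stage $j$. Call an arm *inaccurate* in stage $j$ if its error exceeds $2^{-j}\epsilon$ in absolute value. This has probability at most $2e^{-4a_j}\le a_{j+1}^{-4}$.

Put $p=2^{-a}\le1/64$, so that $\sum_ja_{j+1}^{-2}\le2p^2$ and $\sum_ja_{j+1}^{-4}\le2p^4$. We require three events.

1. In each stage $j$ of Lines 2 and 4, fewer than $N/a_{j+1}^2$ arms of $S$ are inaccurate. By Markov's inequality this fails with probability at most $4p^2$.
2. In each stage $j$ of Line 2 the best arm of $A_j$ is accurate, and the error in Line 3 is at most $\epsilon$. This fails with probability at most $3p^4$.
3. For every $t\le n$, we have $X_1+\dots+X_t<pt$, where $X_i$ indicates that arm $i$ is inaccurate in some stage of Line 4. The $X_i$ are i.i.d. with mean at most $2p^4$, so their running averages form a nonnegative reverse martingale. By Doob's maximal inequality, this event fails with probability at most $2p^4/p$.

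The total failure probability is at most $p$. Assume all three events hold.

In Line 2, $A_{j+1}$ contains an accurate arm. If the best arm of $A_j$ was discarded, this accurate arm has an empirical mean at least as large. So the best mean drops by at most $2^{1-j}\epsilon$ in stage $j$. Summing over $j$ and adding the error of Line 3 gives $\mu_1-3\epsilon\le\theta\le\mu_1+\epsilon$.

An arm with $h_i\le L$ has $\Delta_i\ge8\epsilon$. When it is accurate in Line 4, its empirical mean is at most $\mu_1-7\epsilon<\theta-3\epsilon$, and it is removed. So if Prune returns in stage $j$, then $S'$ has fewer than $N/a_{j+1}^2$ such arms. If $j=k$ there are none. Otherwise they are outnumbered by the other arms of $S'$, of which there are at most $m(L)+1$. This proves (i).

The arms $1,\dots,m(64L)+1$ have gaps at most $\epsilon$. When such an arm is accurate, its empirical mean is at least $\mu_1-2\epsilon\ge\theta-3\epsilon$. It is therefore removed only if $X_i=1$, and the third event gives (ii). ∎

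### B.1 Proof of correctness

Let $\mathcal E$ be the event that every call to Prune satisfies (i) and (ii). Call $r$ is the first to fail with probability at most $2^{-b}/r^2$, so $\mathbb P(\mathcal E)\ge1-\delta$. For the rest of Appendix B we assume $\mathcal E$.

Arm 1 is never removed. We claim that whenever $S_r$ is defined,
$$\tfrac12m(64L_r)\le m_r\le2m(L_r).\tag{5}$$
For $r=1$ this holds because $m_1=n-1=m(\frac12)$. For $r\ge2$ the upper bound is (i). For the lower bound let $t=m(64L_r)+1$. The levels increase, so (ii) applies with this $t$ to each of the first $r-1$ calls. Together they remove fewer than $t\sum_q2^{-b}q^{-2}<t/2$ of the first $t$ arms. Hence $2(m_r+1)>t$, and the claim follows by integrality.

By (5), phase $r$ is executed only if $L_r<D$. Since $L_r\ge\gamma^{r-1}/2$, the algorithm stops after $M\le\lceil\log_\gamma2D\rceil$ phases and returns arm 1. ∎

### B.2 Proof of batch complexity

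By Lemma 3, each phase takes at most $3\lambda(n,b)$ batches. It remains to bound $M$ in terms of $B$.

*Accuracy of $W_r$.* Since $s_q\le q$, for $r\le M$ we have
$$\sum_{q\le r}g_q\log(2q)\le\sum_{e\le e_r}\gamma^e\sum_{s\ge1}\frac1{s\log^2(2s)}\le\frac87(1+\ln2)W_r\le2W_r .\tag{6}$$
It follows that $\sum_{q\le r}m_qL_{q+1}\le(\gamma+2)W_r$. Integrating $m$ between the points $64L_q$ and using (5),
$$H(L_r)\le H(64L_r)\le64W_1+\sum_{q<r}2m_q\cdot64L_{q+1}\le\big(64+128(\gamma+2)\big)W_r\le\gamma^4W_r .$$
In the other direction, (5) and (3) give $W_r\le4H(L_r)$. Thus
$$\gamma^{-4}H(L_r)\le W_r\le4H(L_r).\tag{7}$$

*Counting epochs.* By (7) and Lemma 1(a),
$$W_M\le4H_I\le4(1+\gamma)^BW_1\le\gamma^{2B+1}W_1,$$
so there are at most $2B+2$ epochs. Fix a $\gamma$-affordable schedule $(x_q)$ of length $B$, with costs $c_q=m(x_q)x_{q+1}$. Label phase $r$ by the pair $(e_r,q)$ for which $x_q\le L_r<x_{q+1}$. Both coordinates are nondecreasing in $r$, so at most $3B+1\le4B$ labels occur.

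*Length of an epoch.* Fix an epoch $e$ with $s$ phases. Let $Q$ be the set of $q$ for which the label $(e,q)$ occurs, and let $v_q$ be the number of phases with that label. Affordability at $\max Q$ and (7) give
$$\sum_{q\in Q}c_q\le\gamma H(x_{\max Q})\le\gamma^{e+6}.$$

Put $\Lambda=\log^3(2M)$, and let $r$ be the first phase labeled $(e,q)$. By (5) we have $m_r\le2m(x_q)$. If $v_q\ge2$, then
$$x_{q+1}>L_{r+v_q-1}\ge\gamma^{v_q-2}L_{r+1}\ge\gamma^{v_q-2}\cdot\frac{\gamma^e}{2m(x_q)\,s\Lambda}.$$
Hence $\gamma^{v_q-2}\le1+2s\Lambda c_q\gamma^{-e}$, and this also holds when $v_q=1$.

Let $w=s/|Q|\ge1$ be the average of the $v_q$. Averaging over $Q$ and applying Jensen's inequality,
$$\gamma^{w-2}\le1+2w\Lambda\gamma^6\le w\Lambda\gamma^7 .$$
Since $w\le\gamma^{w/2}$, we get $w\le18+2\log_\gamma\Lambda$. Summing over the epochs,
$$M\le4B\,(18+6\log_\gamma\log2M).$$
As $\log\log2M=O(\sqrt M)$, this first gives $M=O(B^2)$. Substituting that back gives $M=O(B(1+\log_\gamma\log2B))$. ∎

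### B.3 Proof of sample complexity

We bound the cost of the first $t\le M$ phases. By Lemma 3 and $|S_r|\le2m_r$, phase $r$ uses $O\big((\gamma m_rL_r+g_r)(b+2\log r)\big)$ samples. By (6) and (7), the terms involving $g_r$ sum to $O(bH_I)$.

If $L_r<h_i$, then $r\le\lceil\log_\gamma2h_i\rceil\le\log2h_i$. Using (5) and the geometric growth of $L_r$,
$$\sum_{r\le t}m_rL_r(b+2\log r)\le2\sum_{i\ge2}\ \sum_{r\le t:\,L_r<h_i}L_r(b+2\log r)\le4\sum_{i\ge2}h_i\big(b+2\log\min\{t,\log2h_i\}\big).\tag{8}$$
Taking $t=M$ finishes the proof. ∎

## C Proof of Corollary 1

For $t=2,4,8,\dots$, start a fresh run of ASE with $b=\log(64t/\delta)+\log^{(k)}n$, until some run returns an arm.

- If $t<\log n$, use $\gamma=8t^c$, and abandon the run if it has not finished after $t$ phases.
- If $t\ge\log n$, use $\gamma=8$, and let the run finish.

With probability at least $1-\sum_t\delta/t=1-\delta$, the event $\mathcal E$ holds in every run. Then the output is correct. Each phase takes at most $3k$ batches.

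Suppose $R_I\le t<\log n$. Lemmas 1(b) and 2(a) give
$$B_I(\gamma)\le5\log_\gamma(8t)\,B_I(8t)\le5R_I/c .$$
Also, $\log_\gamma\log(10t/c)$ is bounded in terms of $c$ alone. By Theorem 1, the run needs at most $KR_I$ phases for some $K=K(c)\ge1$. So every run that is started has $t<2KR_I$.

The runs with $t<\log n$ therefore take $O(R_I)$ phases in total. By Section B.3, each uses $O\big(t^c(\log(R_I/\delta)+\log^{(k)}n)H_I\big)$ samples. Summing over powers of two below $\min\{2KR_I,\log n\}$ gives (2).

If the run with $t\ge\log n$ is started, then $\log n=O(R_I)$. By Lemma 2(b), it takes at most $\lceil\log_82D\rceil=O(R_I)$ phases. By Theorem 1 it uses $O\big((\log(R_I/\delta)+\log^{(k)}n)H_I\big)$ samples. ∎

## D Proof of Theorem 2

In Appendices D and E we set $\beta=10^{-4}$. We draw all rewards in advance as a table whose $i$-th row lists the successive rewards of arm $i$. To *cap* an algorithm at $T$ means that it halts with an *overflow* instead of executing a batch that would take its total number of pulls above $T$.

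Let $\mathcal A$ be the given algorithm preceded by a uniformly random relabeling. It is still efficient. It is also symmetric: exchanging two means has the same effect on the law of its run as exchanging the two labels.

For $\frac12\le x<y$, let $V(x,y)$ be the event that, at the end of some batch of $\mathcal A$, the number of pulls of arm 1 so far lies in $(\beta x,\beta y]$. Write $p(x,y)=\mathbb P_I(V(x,y))$.

**Lemma 4.** Let $z\ge\frac12$, and let $N_i$ be the number of pulls of arm $i$ when $\mathcal A$ is capped at $2\Gamma H(z)$. Suppose $\frac12\le x\le z$, $y>x$ and $p(x,y)<\frac14$. Then $\mathbb P_I(N_i>\beta y)\ge\frac15$ for every $i\ge2$ with $h_i>x$.

*Proof.* For $j\in\{1,i\}$, let $\tau_j$ be the first batch of the capped run after which arm $j$ has more than $\beta x$ pulls, with $\tau_j=\infty$ if there is none. Let $\tau=\min\{\tau_1,\tau_i\}$.

Let $Y$ record the pulls requested in batches $1,\dots,\tau$. If $\tau=\infty$, let it also record how the run ends. The pulls of batch $\tau$ are chosen before its rewards are seen. So $Y$ depends on rows $1$ and $i$ only through their first $\lfloor\beta x\rfloor$ entries.

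We compare $I$ with two other instances.

- *Swap $\mu_1$ and $\mu_i$.* The KL divergence between the laws of the relevant entries is $\lfloor\beta x\rfloor\Delta_i^2\le\beta$. Indeed, the floor vanishes if $x<1$, and otherwise $h_i>x$ gives $\Delta_i^2<1/x$.
- *Raise $\mu_1$ by $z^{-1/2}$.* The divergence is $\lfloor\beta x\rfloor/(2z)\le\beta$. The new instance $I^+$ lies in $\mathcal I_\Delta$, and $H_{I^+}\le\sum_{j\ge2}\max\{1,\min\{h_j,z\}\}\le2H(z)$.

By Pinsker's inequality, either change moves the law of $Y$ by at most $0.01$ in total variation. By symmetry, exchanging the labels $1$ and $i$ in an event determined by $Y$ changes its $\mathbb P_I$-probability by at most $0.01$.

If $\tau=\infty$, the run ends in one of three ways.

- It overflows. This has probability at most $0.01$ under $I^+$ by efficiency, and so at most $0.02$ under $I$.
- It returns an arm other than 1. This has probability at most $0.01$.
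- It returns arm 1. By exchanging labels, this has probability at most $0.02$.

Thus $\mathbb P_I(\tau<\infty)\ge0.95$. Let $F=\{\tau_1=\tau<\infty\}$. Exchanging labels gives $\mathbb P_I(\tau_i<\tau_1)\le\mathbb P_I(F)+0.01$, and hence $\mathbb P_I(F)\ge0.47$.

On $F\setminus V(x,y)$, which has probability at least $0.22$, arm 1 has more than $\beta y$ pulls after batch $\tau$. Exchanging labels once more, arm $i$ has more than $\beta y$ pulls after batch $\tau$ with probability at least $0.21$. ∎

*Proof of Theorem 2.* Let $D'$ be the least power of two that is at least $D$, and set $u_0=\frac12$. While $u_j<D'$, let $u_{j+1}$ be the least power of two $y>u_j$ such that $p(u_j,y)\ge\frac14$ or $y=D'$. Say the sequence ends at $u_K=D'$.

*The schedule.* Let $(x_q)$ list the distinct points among $u_0,\ u_1/2,\ u_1,\ \dots,\ u_K/2,\ u_K$. This is a schedule of length at most $2K$ with $x_{q+1}\ge2x_q$. Call a step *long* if $x_{q+1}>2x_q$. A long step has the form $u_j\to u_{j+1}/2$, so $p(x_q,x_{q+1})<\frac14$ by the minimality of $u_{j+1}$.

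Fix $r$ with $x_r<D$, and cap $\mathcal A$ at $2\Gamma H(x_r)$. For each arm $i$,
$$N_i\ge\sum_{q\le r}\beta(x_{q+1}-x_q)\,\mathbf 1\{N_i>\beta x_{q+1}\}.$$
Sum over $i$, take expectations, and apply Lemma 4 with $z=x_r$ to the long steps. This gives
$$2\Gamma H(x_r)\ge\frac\beta{10}\sum_{q\le r,\ q\text{ long}}m(x_q)x_{q+1}.$$
By (3), the other steps with $q\le r$ cost at most $4H(x_r)$. Since $20\Gamma/\beta+4\le\Gamma^7$, the schedule is $\Gamma^7$-affordable. Lemma 1(b) now gives $B_I(\Gamma)\le70K$.

*Counting batches.* Suppose $K\ge2$. Let $Z$ be the number of $j\in\{0,\dots,K-2\}$ for which $V(u_j,u_{j+1})$ occurs. The corresponding ranges are disjoint, so $\mathcal A$ uses at least $Z$ batches. Since $Z\le K-1$ and $\mathbb E Z\ge(K-1)/4$, we have $\mathbb P(Z\ge(K-1)/8)\ge1/7$.

If $K=1$, it suffices to show that one batch is used. An answer given without sampling is wrong either on $I$ or on $I$ with $\mu_1,\mu_2$ swapped. So $\mathcal A$ uses a batch with probability at least $0.98$. ∎

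## E Proof of Theorem 3

Write $\lambda=\lambda(n,\Gamma)$ and $N=n-1$. If $\lambda\le6$, the claim follows from Theorem 2 and Ex. 2. Otherwise let $d=\lfloor(\lambda-5)/2\rfloor\ge\lambda/8$. After shifting all rewards by a constant, we may assume $\mu_1=\Delta$ and $\mu_i=0$ for $i\ge2$. The argument below works for every labeling.

Define $v_0=1$ and $v_j=4^{j+1}\Gamma e^{v_{j-1}}/\beta$, and let $y_j=\mathrm{tow}_{2j+2}(\Gamma)$. Since $y_{j-1}\ge\max\{4^{j+1},\Gamma/\beta\}$, induction gives $v_j\le y_{j-1}^2e^{y_{j-1}}\le y_j$. As $2d+4<\lambda$, we get $v_{d+1}<n\le2N$, and therefore
$$e^{v_d}\le\beta N.\tag{9}$$

**Lemma 5.** Let $2\Delta\le\epsilon\le2$, $T_0=\beta N/\epsilon^2$ and $T_1=4\Gamma N/\epsilon^2$. Call a batch a *window batch* if the total number of pulls at its end lies in $(T_0,T_1]$. Under $I$, there are at least $d$ window batches with probability at least $0.94$.

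*Proof.* Cap the algorithm at $T_1$, and also halt it right after its $d$-th window batch. Let $G$ be the event that this run overflows or returns arm 1.

For $i\ge2$, let $I^i$ be $I$ with $\mu_i$ raised to $\epsilon$, and write $\mathbb P_i$ for its law. All gaps of $I^i$ are at least $\epsilon/2\ge\Delta$, so $I^i\in\mathcal I_\Delta$ and $\Gamma H_{I^i}\le T_1$. Efficiency gives $\mathbb P_i(G)\le0.01$.

*The raised arm is rarely pulled often.* Put $\ell_j=v_j/\epsilon^2$, and define the following events.

- $E_{i,0}$: some batch that ends with at most $T_0$ total pulls leaves arm $i$ with more than $\ell_0$ pulls.
- $E_{i,j}$, for $1\le j\le d$: none of $E_{i,0},\dots,E_{i,j-1}$ occurs, and the $j$-th window batch is executed and leaves arm $i$ with more than $\ell_j$ pulls.

In any run, $E_{i,0}$ holds for at most $T_0/\ell_0$ arms, and $E_{i,j}$ holds for at most $T_1/\ell_j$ arms. Writing $\operatorname{avg}$ for the average over $i\ge2$,
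$$\operatorname{avg}\mathbb P_I(E_{i,0})\le\beta,\qquad\operatorname{avg}\mathbb P_I(E_{i,j})\le\beta4^{-j}e^{-v_{j-1}}\quad(j\ge1).$$

A batch is chosen before its rewards are seen. So $E_{i,0}$ depends on row $i$ only through its first $\lfloor\ell_0\rfloor$ entries, and $E_{i,j}$ only through its first $\lfloor\ell_{j-1}\rfloor$ entries. The likelihood ratio for shifting $\ell$ entries by $\epsilon$ has second moment $e^{\ell\epsilon^2}$. By the Cauchy–Schwarz and Jensen inequalities,
$$\operatorname{avg}\mathbb P_i\Big(\bigcup_{j=0}^dE_{i,j}\Big)\le\sqrt{e\beta}+\sum_{j\ge1}\sqrt{\beta4^{-j}}\le0.03 .$$

*The raised arm goes unnoticed.* Let $\mathbb Q_i$ be the law in which only the first $\lfloor\ell_d\rfloor$ entries of row $i$ are shifted. Outside $\bigcup_jE_{i,j}$, the run reads no later entry of that row. Coupling the two tables therefore gives $\operatorname{avg}\mathbb Q_i(G)\le0.01+0.03$.

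We finish with the standard second-moment bound for a mixture. The density of $\operatorname{avg}\mathbb Q_i$ with respect to $\mathbb P_I$ is an average of $N$ independent variables, each with mean 1 and variance at most $e^{v_d}$. By (9), the two laws differ by at most $\sqrt{e^{v_d}/N}\le0.01$ in total variation. Hence $\mathbb P_I(G)\le0.05$.

Under $I$, an arm other than 1 is returned with probability at most $0.01$. In every remaining case, the run reaches its $d$-th window batch. ∎

*Proof of Theorem 3.* Let $\rho=4\Gamma/\beta$ and $K=1+\lfloor\log_\rho\Delta^{-2}\rfloor$. Apply Lemma 5 with $\epsilon^2=4\rho^{-j}$ for $j=0,\dots,K-1$. The windows $(\beta N\rho^j/4,\ \beta N\rho^{j+1}/4]$ are disjoint. By Markov's inequality, with probability at least $0.88$, at least half of them contain the ends of $d$ batches. The number of batches is then at least
$$dK/2=\Omega\big(\lambda\,(1+\log_\Gamma(1/\Delta))\big).\qquad∎$$

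## F Proof of Corollary 2

On $\mathcal I_\Delta$ we have $\log\log2D\le\kappa$. So for $b\ge\kappa$, Theorem 1 bounds the number of samples by $C_1\gamma bH_I$ for an absolute constant $C_1\ge1$. Choose
$$C_0=\max\{64C_1,C_1^2\},\qquad\gamma=\sqrt{\Gamma/(C_1\kappa)},\qquad b=\gamma\kappa .$$
Then $\gamma\ge8$, and ASE uses at most $\Gamma H_I$ samples.

Since $\gamma\ge(\Gamma/\kappa)^{1/4}$, we have $\log_\gamma\Gamma\le4\xi$. Lemma 1(b) gives $B_I(\gamma)\le20\xi B_I(\Gamma)$. Lemma 1(a) gives $\log2B_I(\gamma)=O(\kappa)$, so $1+\log_\gamma\log2B_I(\gamma)=O(\xi)$. Finally, $\Gamma\le C_1b^2$ implies $\lambda(n,b)\le\lambda(n,\Gamma)+O(1)$. Substituting these bounds into Theorem 1 gives $O(\xi^2\lambda(n,\Gamma)B_I(\Gamma))$ batches.

If $\Gamma\ge\kappa^{1+c}$, then $\xi\le1+1/c$. Part 1 follows from the upper bound in Lemma 1(a) and Theorem 3. Part 2 follows from $\lambda(n,\Gamma)\le k$ and Theorem 2. ∎
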